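# When Is an Inflated 2D Network a 3D Network? A Prime-Power Criterion for Fixed Convolutional Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Inflation turns a 2D ConvNet into a 3D one by repeating each filter along a new axis. Image2Point found that such networks recognize point clouds even when the inflated filters stay frozen. We determine whether this restriction loses expressive power, and we answer the same question for every finite bank of fixed filters in every dimension. Either the bank simulates all ConvNets with constant-factor overhead, or some fixed local task requires depth linear in the size of the grid. The second case occurs exactly when all slices of the filters on one side of a hyperplane vanish at a root-of-unity frequency of order one or a **prime power**, together with its conjugates. Thus the standard inflation profile $(1,1,1)$ is lossy, while $(1,-1,1)$ is lossless although it also annihilates a frequency. Inflating along two axes is still lossy. Inflating along three simulates every 3D ReLU ConvNet exactly, layer for layer. We also characterize the banks that allow exact ReLU simulation, and the three-tap profiles that are lossless under sparse convolution. Lastly, we give two point clouds that a four-layer 3D network separates, but whose pooled features coincide in every inflated network of small receptive field, whatever its pretraining.

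## 1 Introduction

Pretrained image models are plentiful, and labelled point clouds are scarce. Xu et al. [1] showed that the former can be reused for the latter. They inflate the filters of a 2D ResNet, attach a trainable $3\times3\times3$ input layer, and tune only the input, output and normalization layers. On their classification benchmark, the result is competitive with a 3D network trained from scratch.

Their analysis assumes that a simple adaptor aligns the two modalities. It leaves open whether an inflated backbone can perform general 3D computation at all. An inflated filter cannot distinguish three vertically adjacent voxels. However, the input layer sees true 3D neighborhoods, and nonlinear layers might pass this information on. The question is whether one fixed 3D input layer can supply the missing dimension to arbitrarily many later layers.

For standard inflation it cannot, and the reason is arithmetic. We define a *wall* of a filter bank to be a direction in which the filters block a frequency whose order is one or a prime power. Our main result, Theorem 1, is that walls are the only obstruction, for arbitrary real filters in any dimension. Every other zero of the frequency response can be overcome by nonlinearity.

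The criterion classifies all inflation profiles and shows how to repair the standard one. It also applies to other fixed spatial operators, such as average pooling, Sobel filters and discrete Laplacians. Theorem 2 gives a different criterion for exact simulation by ReLU networks. Theorem 3 treats sparse convolution, and Theorem 4 treats classification after global pooling.

## 2 Related Work

### 2.1 Transferring 2D Filters to 3D

**Inflation** was popularized for video by Carreira and Zisserman [2]. Mansimov et al. [3] compared weightings along the new axis, and Yang et al. [4] placed planar filters in three orientations. See [5] for a survey. These works are empirical. To our knowledge, the expressive power of inflated networks has not been characterized before.

### 2.2 Expressive Power with Frozen Weights

**Unrestricted ConvNets** are universal for translation-equivariant maps [6]. **Normalization-only tuning** of sufficiently large random networks can reproduce a target network [7, 8]. Those results rely on generic weights, whereas inflated filters lie in a proper subspace at every width. **Fixed spatial filters** with trainable channel mixing are used in [9, 10, 11]. Universality is immediate when such filters span all small kernels. Our results cover banks that do not.

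### 2.3 Symmetry and Local Computation

Several ingredients of our proofs come from other areas.

- Analyzing a layer through the multiset it receives is standard for graph networks [12], as is encoding multisets by moments [13].
- Local linearity was used to limit ReLU encodings in [14].
- Impossibility by symmetry goes back to Angluin [15]. Totalistic cellular automata can avoid it when given positional labels [16].
- Passing from half-spaces to large balls follows Boyle and Lind [17], and parallels the stable directions of bootstrap percolation [18].
- Laurent polynomials describe filter banks [19] and annihilators of configurations [20]. Prime-power cyclotomic factors also play a central role in integer tilings [21].

The new step is Lemma 2, which extracts a prime-power wall from any failure of nonlinear recovery.

## 3 Describing an Inflated Network by Its Filter Bank

**Networks over a bank.** A signal is a map $x:\mathbb Z^d\to\mathbb R^c$. A filter is a finitely supported $f:\mathbb Z^d\to\mathbb R$. It acts on each channel by
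$$(f*x)(p)=\sum_v f(v)\,x(p+v).$$
We identify $f$ with the Laurent polynomial $\sum_v f(v)\mathbf X^v$, whose variables are $X,Y,Z$ when $d=3$. A *bank* $V$ is a finite set of filters. Write $Q_r=\{-r,\dots,r\}^d$.

A *$V$-layer* maps $x$ to the signal
$$p\mapsto\psi\Big(x(p),\ \big((f*(\varphi\circ x))(p)\big)_{f\in V}\Big),$$
where $\varphi$ and $\psi$ are continuous. A *$V$-network of input radius $s$* first replaces $x(p)$ by the window $(x(p+v))_{v\in Q_s}$ and then applies $V$-layers. It is a *ReLU $V$-network* if all the maps $\varphi,\psi$ are ReLU multilayer perceptrons.

This model includes every convolution with spatial kernels in the span of $V$. It also includes pointwise convolutions, skip connections, activations and inference-time batch normalization.

**Inflation.** Inflation with profile $\rho(Z)=\sum_i\rho_iZ^i$ corresponds to the bank
$$V_\rho=\{X^aY^b\rho(Z):a,b\in\{-1,0,1\}\}.$$
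Standard inflation uses $\Phi(Z)=Z^{-1}+1+Z$. Apart from subsampling, the frozen-filter classifiers of [1] are $V_\Phi$-networks with $s=1$, followed by pooling.

**Lossless banks.** A *local operator* has the form $x\mapsto\big(p\mapsto\tau((x(p+v))_{v\in Q_r})\big)$ with $\tau$ continuous. We call $V$ *lossless* if there is one $s$ such that ReLU $V$-networks of input radius $s$ approximate every local operator arbitrarily well. The approximation must be uniform over all sites and all signals with values in $[0,1]^c$. The radius $r$ is arbitrary, so the input layer cannot do the work alone.

## 4 Main Results

We ask four questions: **(1)** Which fixed filters can simulate every ConvNet? **(2)** Does inflation lose expressive power? **(3)** When is ReLU simulation exact? **(4)** What changes under sparse convolution? The theorems are proved in the appendices.

### 4.1 Which fixed filters can simulate every ConvNet?

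**Definition.** A *wall* of $V$ is a pair $(u,\zeta)$. Here $u\in\mathbb Z^d\setminus\{0\}$, and $\zeta:\mathbb Z^d\to\mathbb C^\times$ is a character whose order $q$ is $1$ or a prime power. We require
$$\sum_{v:\ v\cdot u=j}f(v)\,\zeta(v)^m=0\qquad\text{for all }f\in V,\ j>0,\ \gcd(m,q)=1.\tag{1}$$

**Theorem 1.** *A bank $V$ is lossless if and only if it has no wall. More precisely:*

*(i) If $V$ has no wall, there are constants $s,C$ depending only on $V$ with the following property. Every ConvNet of depth $L$ and width $n$, with filters supported in $Q_1$ and continuous activations, is computed exactly on $[0,1]^c$-valued signals by a $V$-network of input radius $s$ with at most $CL$ layers and $Cn$ channels.*

*(ii) If $V$ has a wall, then for every $s$ there are a site $v$ and binary signals $a,a'$ with $a(v)\ne a'(v)$ on which every $V$-network of input radius $s$ has the same output at the origin.*

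Part (ii) also gives a lower bound on finite grids. Truncating $a$ and $a'$ to $Q_N$ does not change the output at the origin of a network with receptive radius at most $N$. So approximating the single shift $x\mapsto x(\cdot+v)$ with error below $1/2$, on binary signals supported in $Q_N$, takes depth $\Omega(N)$ at any width.

Part (i) uses continuous pointwise maps. They form one fixed subnetwork that enlarges the window of a scalar channel. On binary signals this subnetwork takes finitely many values, so ReLU maps implement it exactly. For $b$-bit integer activations it can be run on each bit, at a cost of $O(b)$ ReLU units per channel and layer.

The overhead of a fixed bank is therefore either a constant factor or at least linear in the grid size, and condition (1) decides which.

### 4.2 Does inflation lose expressive power?

**Corollary.** *The bank $V_\rho$ is lossless if and only if both of the following hold:*

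- *$\rho$ has a nonzero coefficient at some positive exponent and at some negative exponent;*
- *$\rho$ is divisible by no cyclotomic polynomial whose order is $1$ or a prime power.*

*Proof.* If the first condition fails, one of $u=\pm e_3$ gives a wall with $\zeta=1$. If the second fails at order $q$, take $u=e_1$ and $\zeta(v)=e^{2\pi iv_3/q}$.

Conversely, let $(u,\zeta)$ be a wall. If $u_3\ne0$, each slice of the filter $\rho(Z)$ has at most one point, so the first condition fails. If $u_3=0$, some filter $X^aY^b\rho(Z)$ lies in a single slice with $j>0$. Then $\rho$ vanishes at $\zeta(e_3)$ and all its conjugates, so the second condition fails. ∎

Uniform repetition is thus lossy for every kernel size. The profile $(1,t,1)$ is lossy exactly when $t\in\{-2,0,1,2\}$. The value $t=-1$ is absent because the roots of $(1,-1,1)$ have order six. Informally, a nonlinear layer can send a phase modulo six as a phase modulo two together with a phase modulo three.

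The table applies (1) to other banks, with $\omega=e^{2\pi i/3}$.

| Bank | Wall $(u,\ \zeta(v))$ |
|---|---|
| Standard inflation along axis 3 | $(e_1,\ \omega^{v_3})$ |
| Standard inflation along axes 1 and 3 | $(e_2,\ \omega^{v_1+v_3})$ |
| Standard inflation along all three axes | none |
| $3\times3$ average pooling [10] | $(e_1,\ \omega^{v_2})$ |
| The two Sobel filters [11] | $(e_1,\ (-1)^{v_2})$ |
| Five-point Laplacian | $(e_1+e_2,\ (-1)^{v_1})$ |
| Nine-point Laplacian, edge weights $4$ and corner weights $1$ | none |

In the third row, any $u$ has a nonzero coordinate, and $\Phi$ along that axis has a positive slice consisting of one point. In the last row, the top slice is either one corner or $(1,4,1)$, which has no root on the unit circle.

Standard inflation therefore does lose expressive power. Changing its profile or using all three axes removes the loss.

### 4.3 When is ReLU simulation exact?

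Call $V$ *exactly lossless* if, for one fixed $s$, every ReLU ConvNet agrees on $[0,1]^c$-valued signals with a ReLU $V$-network of input radius $s$. Let $\mathbb R[V]$ be the unital algebra generated by $V$.

**Theorem 2.** *(i) A bank $V$ is exactly lossless if and only if $\mathbb R[\mathbf X^{\pm1}]$ is a finitely generated $\mathbb R[V]$-module.*

*(ii) No bank $V_\rho$ is exactly lossless.*

*(iii) Standard inflation along all three axes is exactly lossless with $s=1$. A ReLU ConvNet with $3\times3\times3$ filters, depth $L$ and width $n$ is reproduced by $L$ layers of width $8n$ of the form*
$$x\mapsto\operatorname{ReLU}(Ax+K_1*x+K_2*x+K_3*x+b),$$
*where $A$ acts pointwise and $K_i$ is inflated along axis $i$.*

So for exact simulation on real-valued signals, ReLU activations transport nothing that linear layers could not. For approximation, Theorem 1 shows that they transport much more.

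### 4.4 What changes under sparse convolution?

A submanifold sparse network [22] keeps features only on the occupied set $S\subset\mathbb Z^3$ and sums only over occupied neighbors. Its input layer sees both occupancy and features. Call $V$ *sparse-lossless* if, for one fixed $s$, submanifold ReLU $V$-networks approximate every submanifold ConvNet with unrestricted $3\times3\times3$ filters. The approximation must be uniform over finite clouds with features in $[0,1]^c$.

**Theorem 3.** *For $\rho=(\rho_{-1},\rho_0,\rho_1)$, the bank $V_\rho$ is sparse-lossless if and only if*
$$\rho_{-1}\rho_0\rho_1\ne0,\qquad|\rho_{-1}|\ne|\rho_1|,\qquad|\rho_{-1}+\rho_1|\ne|\rho_0|.\tag{2}$$
*In that case $s=1$ suffices, with a constant number of layers per simulated layer.*

Sparsity therefore makes the condition stricter. Every symmetric three-tap profile is now lossy. The slightly tilted profile $(1-\varepsilon,1,1+\varepsilon)$ is sparse-lossless for all $0<\varepsilon<1$.

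## 5 Neural Collapse Under Inflation

Xu et al. explain transfer through neural collapse, following [23]. They measure it by the class-distance normalized variance (CDNV), the ratio of within-class feature variance to the squared distance between class means. Their features are globally pooled, so one might hope that pooling hides the local obstruction. It does not.

**Theorem 4.** *Fix $s\ge1$. For every positive multiple $h$ of three there are finite clouds $A_h,B_h$ of equal size and diameter $O(h+s)$, given by their occupancy, with the following properties.*

*(i) One submanifold ConvNet of depth $2s+2$ and width two has average-pooled outputs $\kappa$ on $A_h$ and $2\kappa$ on $B_h$. Neither the network nor $\kappa>0$ depends on $h$.*

*(ii) Every dense or submanifold $V_\Phi$-network of input radius $s$ and receptive radius at most $h/2$ has identical average-pooled features on $A_h$ and $B_h$.*

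*(iii) For fixed $s$, a dense $V_\Phi$-network of depth $O(h)$ separates them.*

Here pooling is over occupied voxels. Regard $A_h$ and $B_h$ as two classes. The network in (i) has CDNV zero. The networks in (ii) have equal class means and classify at chance. Since (ii) holds for all weights, no degree of collapse on the source images can prevent this. Some assumption like the adaptor hypothesis of [1] is therefore necessary.

**A note on coordinate features.** Two of the three benchmarks in [1] feed point coordinates to the network, and Theorem 4 does not apply to such inputs. In fact, an exact height channel $z$ removes the obstruction. A voxel with feature $y$ sends $(y,zy,z^2y)$, and the receiver recovers the three summands by inverting a Vandermonde matrix.

This repair has a cost when coordinates are normalized. Append the channels $p/N$ to the two signals in Theorem 1(ii). Within a receptive radius $R$ of the origin, these channels are at most $R/N$ in absolute value. If the network is $M$-Lipschitz in the supremum norm, its two outputs differ by at most $2MR/N$. Error at most $1/4$ then forces $MR\ge N/4$.

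**Theoretical idea.** Suppose each site stores a large window of the signal. If the windows cannot be enlarged, a limiting argument gives two signals that look the same from a half-space and differ on its boundary. Because the pointwise maps are arbitrary, the filters must fail to distinguish the corresponding point masses *on the space of signals*. Translations merely permute these masses. The failure then forces either slices that sum to zero, or a nonzero translation of finite order that the filters cannot detect. Every nonzero element of a finite abelian group is detected by a character of prime-power order, and this character gives the wall.

## 6 Conclusions

We characterized the fixed filter banks that simulate all ConvNets, both approximately and exactly. Standard inflation fails both criteria. Three-axis inflation repairs it for dense convolution, and a tilted profile repairs it for sparse convolution.

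These are results about representation and do not address training. The lower bounds hold for any weights that remain inflated, but not for full finetuning, which unties the slices. The upper bounds allow free pointwise maps, which is more than tuning normalization alone. The general constants in Theorem 1 come from compactness and are not explicit. The sparse case for arbitrary banks remains open.

## Appendix A. Theoretical Analysis

This appendix proves Theorem 1.

### A.1 Problem Setup

**Notation.** Let $U$ be the union of the supports of the filters in $V$. Let $\Omega=[0,1]^{\mathbb Z^d}$, a compact metrizable space, and let $(T^va)(p)=a(p+v)$. Maps act on measures by pushforward, and $f(T)=\sum_vf(v)T^v$. Given a direction $u$, the *level* of a site $p$ is $p\cdot u$, and $\Gamma=\{p\in\mathbb Z^d:p\cdot u=0\}$.

**Recoverable sites.** For finite $K\subset\mathbb Z^d$, write $K\vdash w$ if $a(w)=a'(w)$ for all $a,a'\in\Omega$ that satisfy
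$$a|_K=a'|_K,\qquad\sum_vf(v)\,\delta_{(T^va)|_K}=\sum_vf(v)\,\delta_{(T^va')|_K}\quad(f\in V).\tag{3}$$
Condition (3) passes to subsets of $K$, so enlarging $K$ preserves $K\vdash w$. Shifting the signals shows that $K\vdash w$ implies $K+v\vdash w+v$.

**Lemma 1.** *If $K\vdash w$, then one $V$-layer maps the $K$-windows of every $a\in\Omega$ to its $(K\cup\{w\})$-windows.*

*Proof.* Let $\varphi$ list the monomials on $\mathbb R^K$ of degree less than $2|U|$. The difference of the two measures in (3) has at most $2|U|$ atoms. A product of fewer than $2|U|$ affine functions isolates any one of them. Hence the measures are equal whenever they give $\varphi$ the same integral.

So the argument of $\psi$ at the origin determines $a(w)$. This argument is a continuous function on the compact space $\Omega$, hence a quotient map onto its compact image. Therefore $a(w)$ is a continuous function on that image. Tietze's theorem extends it to the required $\psi$. By equivariance the same $\psi$ works at every site. ∎

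### A.2 Case 1: The Bank Has No Wall

**Lemma 2.** *Let $u\in\mathbb R^d\setminus\{0\}$ and $H=\{p\in\mathbb Z^d:p\cdot u<0\}$. If no finite $K\subset H$ satisfies $K\vdash0$, then $V$ has a wall.*

*Proof.* **Step 1: a limiting pair.** Exhaust $H$ by finite sets $K_1\subset K_2\subset\cdots$. For each $n$, choose a pair of signals that satisfies (3) for $K_n$ and differs at the origin. These properties survive any injective renaming of the values, applied to both signals.

Enumerate the positions $\mathbb Z^d\times\{1,2\}$ of a pair. Rename each value as $1/k$, where $k$ is the first position at which it occurs. Position $i$ now has only $i$ possible values. So along a subsequence every entry is eventually constant. The limit is a pair $a,a'\in\Omega$ with $a(0)\ne a'(0)$ that satisfies (3) for every finite $K\subset H$.

Let $\pi$ restrict signals to the closed half-space $\{p\cdot u\le0\}$. The group $\Gamma$ acts on these restrictions and commutes with $\pi$. Call a complex measure $\mu$ on $\Omega$ *hidden* if
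$$\pi T^w\mu=0\quad\text{and}\quad\pi T^wf(T)\mu=0\qquad\text{for all }f\in V\text{ and }w\in H.\tag{4}$$
Hidden measures form a weak-* closed linear space that is invariant under $\Gamma$. For $w\in H$, the map $\pi T^w$ reads only coordinates in $H$. A measure is determined by its finite marginals, so (3) shows that $\delta_a-\delta_{a'}$ is hidden.

**Step 2: a vanishing principle.** Let $\Delta\le\Gamma$ be a subgroup and $\chi$ a character of $\Delta$. Suppose a hidden measure $\mu$ satisfies:

- (a) $T^\gamma\mu=\chi(\gamma)\mu$ for all $\gamma\in\Delta$;
- (b) the measures $T^\gamma\pi\mu$, with one $\gamma$ from each coset in $\Gamma/\Delta$, are linearly independent.

We claim that
$$f^\chi(v):=\sum_{\gamma\in\Delta}f(v+\gamma)\chi(\gamma)=0\qquad\text{whenever }f\in V\text{ and }v\cdot u>0.\tag{5}$$

By (a), we have $f(T)\mu=\sum_vf^\chi(v)T^v\mu$, a finite sum over representatives of $\mathbb Z^d/\Delta$. Suppose (5) fails. Choose a representative $v_0$ of largest level with $f^\chi(v_0)\ne0$. That level is positive, so (4) applies with $w=-v_0$. The terms of lower level vanish by the first identity in (4). The second identity then gives
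$$\sum_{v:\ v\cdot u=v_0\cdot u}f^\chi(v)\,T^{v-v_0}\pi\mu=0,$$
where $v$ still ranges over representatives. This contradicts (b).

**Step 3: averaging over a stabilizer.** Put $\alpha=\pi a$ and $\alpha'=\pi a'$, so that $\alpha\ne\alpha'$. Let $\Lambda$ and $\Lambda'$ be their stabilizers in $\Gamma$. After exchanging the two signals if necessary, either $\Lambda'=\Lambda$ or $\Lambda'\not\subset\Lambda$.

Average the translates of $\delta_a-\delta_{a'}$ over growing boxes in the lattice $\Lambda$, and take a weak-* subsequential limit $\mu_0$. This measure is hidden and $\Lambda$-invariant. Moreover,
$$\pi\mu_0=\delta_\alpha-\nu,$$
where $\nu$ is a probability measure on the closed set of $\Lambda'$-fixed points. If $\Lambda'=\Lambda$, then $\nu=\delta_{\alpha'}$. There are three possibilities.

*First, suppose $\alpha'$ is not in the $\Gamma$-orbit of $\alpha$.* Then $\nu$ gives that orbit no mass. This is clear if $\Lambda'=\Lambda$. Otherwise no point of the orbit is fixed by $\Lambda'$, since each has stabilizer $\Lambda$. Restricted to the orbit, the translates of $\pi\mu_0$ indexed by $\Gamma/\Lambda$ are thus distinct point masses. So (5) holds with $\Delta=\Lambda$ and $\chi=1$.

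*Second, suppose $\alpha'=T^g\alpha$, where $g$ has infinite order in $\Gamma/\Lambda$.* Then $\Lambda'=\Lambda$ and $\pi\mu_0=(1-T^g)\delta_\alpha$. The coefficients of a linear relation among its translates form a finitely supported, $g$-invariant function on $\Gamma/\Lambda$. Such a function is zero. Again (5) holds with $\Delta=\Lambda$ and $\chi=1$.

*Third, suppose $\alpha'=T^g\alpha$, where $g$ has finite order in $\Gamma/\Lambda$.* Note that $g\notin\Lambda$. Let $\Delta/\Lambda$ be the torsion subgroup of $\Gamma/\Lambda$. It is a finite product of cyclic groups of prime-power order, so it has a character $\chi$ of prime-power order $q$ with $\chi(g)\ne1$. The measure
$$\mu=\sum_{\gamma\in\Delta/\Lambda}\overline{\chi(\gamma)}\,T^\gamma\mu_0$$
is hidden and satisfies (a). Furthermore,
$$\pi\mu=(1-\chi(g))\sum_{\gamma\in\Delta/\Lambda}\overline{\chi(\gamma)}\,\delta_{T^\gamma\alpha}\ne0.$$
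Its translates by distinct cosets of $\Delta$ have disjoint supports. This gives (b), and hence (5). The same argument applies to $\chi^m$ for every $m$ coprime to $q$, because $\chi(g)^m\ne1$.

**Step 4: the wall.** In the first two cases put $\zeta=1$. In the third, both $\mathbb Z^d/\Gamma$ and $\Gamma/\Delta$ are torsion-free. So $\Delta$ is a direct summand of $\mathbb Z^d$, and $\chi$ extends to a character $\zeta$ of $\mathbb Z^d$ of order $q$. In every case, multiply (5) for $\chi^m$ by $\zeta(v)^m$ and sum over the cosets in one positive level. This gives (1) for the real direction $u$.

The subspace $\Gamma^\perp$ is rational and contains $u$. Choose a nonzero rational $u'\in\Gamma^\perp$ so close to $u$ that $v\cdot u'$ and $v\cdot u$ have the same sign for every $v\in U$. Points of equal $u$-level differ by an element of $\Gamma$, so they have equal $u'$-level. Within $U$, each positive $u'$-slice is therefore a union of positive $u$-slices. Hence (1) holds for $u'$, and clearing denominators gives a wall. ∎

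**Lemma 3.** *If $V$ has no wall, then for some $s$ a fixed sequence of $V$-layers maps the $Q_s$-windows of every $a\in\Omega$ to its $Q_{s+1}$-windows.*

*Proof.* By Lemma 2, each unit vector $u$ has a finite set $K\subset\{p\cdot u<0\}$ with $K\vdash0$. The same set works for all nearby directions. By compactness of the sphere, there are finitely many such sets and an $\eta>0$ such that, for every unit $u$, one of them lies in $\{p\cdot u\le-\eta\}$. Let $B$ bound the Euclidean norms of their points, and take an integer $s\ge B^2/(2\eta)$.

Let $\|w\|>s$, and choose such a set $K$ for the direction $w/\|w\|$. Then $K+w\vdash w$, and every $p\in K$ satisfies
$$\|w+p\|^2\le\|w\|^2-2\eta\|w\|+B^2<\|w\|^2.$$
So $w$ is recoverable from the sites of smaller norm. The cube $Q_s$ contains all sites of norm at most $s$. Using Lemma 1, add the remaining sites in order of increasing norm until $Q_{s+1}$ is covered. ∎

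*Proof of Theorem 1(i).* We maintain at every site the $Q_s$-window of the current layer of the target network. Its channels are bounded and can be rescaled to $[0,1]$. Apply Lemma 3 to all $n$ channels in parallel. The $Q_s$-window of the next target layer is a continuous function of the resulting $Q_{s+1}$-window. Each target layer thus costs a constant number of $V$-layers with $O(n)$ channels.

It remains to show that $V$ is lossless. A $Q_k$-window with $k\ge s$ contains the $Q_s$-window of every shift by an element of $Q_{k-s}$. Applying Lemma 3 to these shifts gives the $Q_{k+1}$-window. Hence $V$-networks of input radius $s$ compute every local operator.

Finally, ReLU perceptrons are dense in the continuous functions on any compact subset of Euclidean space [24]. All intermediate values lie in compact sets, and the filters have finite support. Approximating each pointwise map on a compact neighborhood of its inputs therefore gives an arbitrarily small error, uniformly over signals and sites. ∎

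### A.3 Case 2: The Bank Has a Wall

*Proof of Theorem 1(ii).* Let $(u,\zeta)$ be a wall, and choose $v$ with $v\cdot u>s\|u\|_1$. Input windows centered at nonpositive levels do not reach the level of $v$.

Suppose first that $\zeta$ is trivial on $\Gamma$. Then $\zeta$ is constant on each slice, so every positive slice of every filter sums to zero. Let $a=0$, and let $a'$ be the indicator of $v+\Gamma$. All features of both signals are $\Gamma$-invariant, so positive slices contribute nothing to any convolution. By induction over layers, the features of $a$ and $a'$ agree at all nonpositive levels.

Otherwise, let $\Lambda=\Gamma\cap\ker\zeta$. The group $\Gamma/\Lambda$ is cyclic, and its order is a positive power of a prime $\ell$. Choose $g\in\Gamma$ of order $\ell$ in this quotient. The characters of $\Gamma/\Lambda$ that are nontrivial on $g$ are exactly the $\zeta^m$ with $\ell\nmid m$.

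Fix $f\in V$ and a positive slice. For each $\Lambda$-coset $c$ in that slice, put $F(c)=\sum_{w\in c}f(w)$. By (1) and Fourier inversion,
$$F(c+g)=F(c).\tag{6}$$

Let $a$ be the indicator of $v+\Lambda$, and let $a'=T^ga$. Then $a(v)=1$ and $a'(v)=0$. Every feature $y$ computed from $a$ is $\Lambda$-invariant. We claim that also $y(p+g)=y(p)$ whenever $p\cdot u\le0$.

This holds after the input layer, and pointwise maps preserve it. For a convolution, consider
$$(f*y)(p+g)-(f*y)(p)=\sum_wf(w)\big(y(p+w+g)-y(p+w)\big).$$
Terms with $w\cdot u\le0$ vanish by the induction hypothesis. Each positive slice contributes zero by (6) and $\Lambda$-invariance. This proves the claim.

By equivariance, the output on $a'$ at the origin equals the output on $a$ at $g$. By the claim, this equals the output on $a$ at the origin. ∎

## Appendix B. Further Theoretical Results

### B.1 Exact Simulation

*Proof of Theorem 2.* **(i)** Let $\mathcal M_s$ be the $\mathbb R[V]$-module generated by the monomials $\mathbf X^v$ with $v\in Q_s$. If the Laurent ring is a finitely generated module, it equals $\mathcal M_s$ for some $s$. Then a fixed linear $V$-network maps $Q_s$-windows to $Q_{s+1}$-windows. The construction in Theorem 1(i) now uses only affine maps and ReLUs.

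Conversely, suppose a ReLU $V$-network of input radius $s$ computes the shift by $v$. Choose $\lambda\in(0,\infty)^d$ with coordinates algebraically independent over the field generated by all weights, biases and filter coefficients.

We assign to each scalar channel an expression $c+k*x$, with $c\in\mathbb R$ and $k\in\mathcal M_s$. Affine maps and convolutions act on these expressions in the usual way. A ReLU keeps the expression if $c>0$, or if $c=0$ and $k(\lambda)>0$. Otherwise it replaces the expression by zero. All coefficients stay in the field above, so $k(\lambda)=0$ only if $k=0$.

On the signal $x_\varepsilon(p)=\varepsilon\lambda^p$, an expression takes the value $c+\varepsilon k(\lambda)\lambda^p$ at $p$. Only finitely many sites affect the output at the origin. For small $\varepsilon>0$, the signal lies in $(0,1)$ at these sites. Each nonzero expression also has the same strict sign at all of them, namely the sign used in the rule above.

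By induction, the expressions give the true values of the network on a neighborhood of $x_\varepsilon$ in these finitely many coordinates. The output expression thus satisfies $c+(k*x)(0)=x(v)$ on an open set. Hence $\mathbf X^v=k\in\mathcal M_s$. If $V$ is exactly lossless, this holds for every $v$ with the same $s$, so $\mathcal M_s$ is the whole ring.

**(ii)** Suppose $\rho$ has a nonzero complex root. Substituting it for $Z$ sends $\mathbb R[V_\rho]$ to constants, and so sends each $\mathcal M_s$ to a finite-dimensional space. The image of the Laurent ring is infinite-dimensional. If $\rho$ has no such root, it is a monomial, and the Corollary shows that $V_\rho$ is not even lossless.

**(iii)** In one variable $t$, put $E=\operatorname{span}\{1,t\}$ and $P=\operatorname{span}\{t^{-1},1,t\}$. Products of spaces denote spans of products. Then
$$PE=\operatorname{span}\{t^{-1},1,t,t^2\}=E+\Phi E.$$
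It follows that $(PE)^{\otimes3}$ is the sum of $E^{\otimes3}$, the space
$$\Phi E\otimes PE\otimes PE=(\Phi\otimes P\otimes P)\,E^{\otimes3},$$
and the two analogous spaces for the other axes. Here $\Phi\otimes P\otimes P$ is exactly the space of filters inflated along axis 1.

Store at $p$ the target's features at the eight sites $p+\{0,1\}^3$. The input layer provides these initially. The target's next preactivations at those sites are given by filters in $(PE)^{\otimes3}$. By the decomposition, they have the form $Ax+\sum_iK_i*x+b$ in terms of the stored signal $x$. Applying the ReLU completes the induction. ∎

### B.2 Sparse Convolution

*Proof of Theorem 3.* **Necessity.** Let the occupied set be a lattice $S$ generated by $S\cap Q_1$. On $S$, a submanifold network is a dense network over the bank restricted to $S$. Unrestricted filters compute every shift in $S$. So if the restricted bank has a wall, Theorem 1(ii) gives a counterexample, which can be truncated outside the receptive fields.

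Each failure of (2) gives such a wall, with level $p_1$:

- If $\rho_i=0$, take $S=\mathbb Z(1,0,i)$ and $\zeta=1$.
- If $|\rho_{-1}|=|\rho_1|$, take $S=\{p:p_2=0,\ p_1+p_3\text{ even}\}$. Use $\zeta=1$ when $\rho_{-1}=-\rho_1$, and $\zeta(p)=(-1)^{(p_1+p_3)/2}$ when $\rho_{-1}=\rho_1$.
- If $|\rho_{-1}+\rho_1|=|\rho_0|$, take $S=\{p:p_2=0\}$. Use $\zeta=1$ when $\rho(1)=0$, and $\zeta(p)=(-1)^{p_3}$ when $\rho(-1)=0$.

**Sufficiency.** It suffices to let each occupied voxel recover one scalar channel on its $Q_1$-neighborhood in a constant number of layers. The occupancy of this neighborhood is known from the input layer.

As in Lemma 1, one layer reveals the measure $\sum_i\rho_i\delta_{\sigma_i}$ for each of the nine nearby columns. Here $i\in\{-1,0,1\}$ ranges over the occupied heights, and $\sigma_i$ is the state stored there. Any continuous quantity determined by this data has a continuous decoder, since the local inputs range over a finite union of cubes.

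By (2), the numbers $0$, $\rho_{-1}$, $\rho_1$ and $\rho_{-1}+\rho_1$ are distinct. So if the middle term is absent or known, the measure determines both outer states. This applies to a voxel's own column. After $k$ layers, each voxel therefore knows the values along its contiguous vertical run up to distance $k$. We pad the run with a special symbol beyond its ends and use these windows as states.

Now consider another column. If its middle voxel is empty, decode as above. If the middle voxel is occupied and the upper one is empty, the middle state is the only atom that reports an empty site directly above it. It has weight $\rho_0\ne0$ and contains all the required values. The case of an empty lower voxel is symmetric.

In the remaining case, the three states are consecutive windows of one word $a$. We claim that for some fixed $k$ their measure determines $a(-1),a(0),a(1)$. If not, the limiting argument in Step 1 of Lemma 2 gives distinct words $a,a'$ with
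$$\rho(T)\delta_a=\rho(T)\delta_{a'}.$$

If the words have different orbits, the two sides have disjoint supports and both vanish. Then $\rho(1)=0$, contrary to (2).

Otherwise $a'=T^ga$ and $\rho(T)(1-T^g)\delta_a=0$. The orbit must be finite, because the Laurent ring has no zero divisors. Its size $n$ does not divide $g$, so some prime power $q$ divides $n$ but not $g$. Then $\rho$ vanishes at every primitive $q$th root of unity. Since $\rho$ has at most two roots, $q\in\{2,3,4\}$. This forces $\rho_{-1}+\rho_1=\rho_0$ or $\rho_{-1}=\rho_1$, again contrary to (2).

Apply this procedure to every channel of every target layer. Then approximate the pointwise maps by ReLU perceptrons as in Appendix A.2. ∎

### B.3 Pooled Features

*Proof of Theorem 4.* Put $w=2s+1$. For $\theta\in\{0,1\}$, let $L_\theta(h)$ consist of the following voxels with $0\le z<h$:

- a plate $(i,0,z)$, for $0\le i\le w$;
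- left studs $(0,1,z)$, for $z\equiv0\pmod3$;
- right studs $(w,1,z)$, for $z\equiv\theta\pmod3$.

Define
$$A_h=L_0(h)\cup\big(L_1(2h)+2he_2\big),\qquad B_h=L_0(2h)\cup\big(L_1(h)+2he_2\big).$$
Each cloud has $h(3w+5)$ voxels.

**(i)** The first layer marks an occupied site $p$ with $m(p)=1$ if $p+e_2$ is occupied. The next $w$ layers move a copy of $m$ along the plate and output $\operatorname{ReLU}(m(p)+m(p+we_1)-1)$. The sum of this output counts aligned pairs of studs. There are $h/3$ such pairs in $A_h$ and $2h/3$ in $B_h$. Thus $\kappa=1/(9w+15)$.

**(ii)** A dense network can carry the occupancy channel and multiply by it. This reproduces both submanifold convolution and the restriction of pooling to occupied voxels. So it suffices to compare the total outputs of a dense network whose output vanishes on empty voxels.

First extend $L_0$ and $L_1$ to infinite height. Their features $y_0,y_1$ are then $3$-periodic in $p_3$. We claim that at every layer
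$$y_1(p)=y_0(p)\quad\text{if }p_1\le s,\qquad y_1(p)=y_0(p-e_3)\quad\text{if }p_1>s.\tag{7}$$
This holds after the input layer, because windows with $p_1\le s$ miss the right studs and the other windows miss the left studs. An inflated filter reads only sums over full periods of columns. By (7), its output is the same for both clouds and is constant in $p_3$. Pointwise maps also preserve (7), which proves the claim. In particular, the total output over three consecutive heights is a vector $J$ that does not depend on $\theta$.

Let $R\le h/2$ be the receptive radius, and let $\Sigma_\theta(h)$ be the total output on $L_\theta(h)$. Heights $z<R$ do not see the top end, and heights $z\ge h-R$ do not see the bottom end. The heights in between see neither. Doubling the height therefore inserts $h$ rows of the infinite cloud, so
$$\Sigma_\theta(2h)-\Sigma_\theta(h)=\tfrac h3J.$$
No receptive field meets both components of $A_h$ or of $B_h$. Their totals are thus $\Sigma_0(h)+\Sigma_1(2h)$ and $\Sigma_0(2h)+\Sigma_1(h)$, which are equal.

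**(iii)** Consider any local operator of radius $r$, and signals supported in the slab $0\le p_3<N$. Put $n=\lceil(N+r)/3\rceil$. For $v\in Q_r$, the filter $\mathbf X^v(1-Z^{3n})^r$ agrees with the shift by $v$ at every site of the slab, since its other terms read sites above the slab.

Because $\Phi$ divides $1-Z^{3n}$, this filter factors as $X^{v_1}Y^{v_2}\Phi^r\cdot G(Z)$. The first factor is a product of $r$ filters in $V_\Phi$. The Laurent polynomial $G$ has exponents of size $O(rn)$. It is computed from the input window by the recurrence
$$Z^{k\pm1}=\Phi Z^k-Z^k-Z^{k\mp1},$$
at one layer per step. Hence $O(r(N+r))$ layers recover the whole $Q_r$-window and evaluate the operator. Taking $N=2h$ and the operator from (i) completes the proof. ∎
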